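\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem*{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\FI}{\bm{\mathcal{I}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}

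\begin{document}

\title{Shrinking without rotation for non-Gaussian covariates:\\ a classification of binary regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number $p$ of covariates is proportional to the sample size $n$, likelihood estimators in generalized linear models are biased. For Gaussian covariates and a covariant penalty this bias is only a change of length, whatever the link function. We determine for which binary regression models an estimator without rotation still exists when the covariate distribution is unknown. Among inverse links with a positive continuous derivative and bounded Fisher information, one exists at some positive ratio $p/n$ if and only if the inverse link is a quotient of two entire functions bounded by $Ce^{B|y|^2}$. For such links, which include Logit and Probit, we construct an estimator with exponentially small bias and with covariance close to the inverse Fisher information. This holds uniformly over non-degenerate sub-Gaussian covariates and bounded signals, provided $p/n$ is below a small constant. The other links include the complementary log-log and Student links. For these, at every positive limit of $p/n$, no estimator with bounded second moment and non-vanishing amplitude is free of rotation uniformly over small deformations of the Gaussian distribution. Nor can a single coefficient be estimated there at rate $n^{-1/2}$. The same condition on the link decides whether efficient estimation is possible for every sequence $p=o(n)$.
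\end{abstract}

\section{Introduction}

\subsection{Setting and motivation}

A binary regression model relates a response $T\in\{0,1\}$ to covariates $\X\in\R^p$ through
\begin{equation}\label{model}
 P(T=1|\X)=F(\X\cdot\bbeta_0).
\end{equation}
The function $F$, which we call the link for short, is known. The vector $\bbeta_0$ is to be estimated from $n$ independent observations $(T_i,\X_i)$. Throughout the paper we assume that $F:\R\to(0,1)$ is continuously differentiable, that $F'>0$, and that the Fisher information $I$ is bounded. The information and the score are
\begin{equation}\label{score}
 I(y)=\frac{F'(y)^2}{F(y)(1-F(y))},\qquad s(t,y)=\frac{F'(y)\,(t-F(y))}{F(y)(1-F(y))}.
\end{equation}

If $p/n\to\zeta>0$, overfitting gives the Maximum Likelihood (ML) estimator a bias of order one \cite{SC,Coolen}. Massa, Jonker and Coolen \cite{MJC} asked for an estimator whose mean points along $\bbeta_0$ and whose length can be tuned until the bias disappears. For Gaussian covariates they obtained the first property from covariant quadratic penalties, and the tuning from replica symmetric equations. The absence of rotation follows from the rotational symmetry of the Gaussian distribution, so it holds for every link. They left open how far their conclusions extend to other covariates.

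Real covariates are discrete, skewed, and nonlinearly related to one another, and their distribution is not known. We therefore ask whether \emph{any} estimator avoids rotation in the proportional regime once the Gaussian assumption is dropped. The answer depends on the link, through its behaviour in the complex plane.

We use two classes of distributions obeying (\ref{model}). The large class $\mathcal P_p(\kappa,S)$ is defined by
\begin{equation}\label{class}
 \|\bbeta_0\|\le S,\qquad \E\, e^{(\ba\cdot\X)^2/\kappa^2}\le2,\qquad \E(\ba\cdot\X)^2\ge\kappa^{-2}
 \quad\text{for all unit vectors }\ba .
\end{equation}
It requires no centring, density or independence of the covariates, and it allows an intercept. The small class $\mathcal G_p(\omega,S)$, with $0<\omega\le1/2$, contains only deformations of the standard Gaussian distribution:
\begin{equation}
 \|\bbeta_0\|\le S,\qquad \X=\G+\bm\Delta(\G),\quad \G\sim\mathcal N(\bm0,\bm I),\qquad
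 \sup\|\bm\Delta\|\le\omega,\quad \mathrm{Lip}(\bm\Delta)\le\omega .
\end{equation}
Note that $\mathcal G_p(\omega,S)\subset\mathcal P_p(3,S)$. We measure rotation by
\begin{equation}
 \rot_k(\hat\bbeta_n)=\inf_{K\ge k}\big\|\E[\hat\bbeta_n]-K\bbeta_0\big\| .
\end{equation}
The shrinking factor $K$ may thus depend on everything that is unknown. The arbitrary constant $k>0$ excludes estimators, such as $\hat\bbeta_n=\bm0$, that retain no signal.

\subsection{Tame link functions}

In the cavity picture, the other observations determine the linear predictor $Y=\X_i\cdot\bbeta_0$ of observation $i$ up to a Gaussian error. What is known about this observation is then the pair
\begin{equation}\label{pair}
 (T,\tilde Y),\qquad \tilde Y=Y+vQ,\qquad Q\sim\mathcal N(0,1),
\end{equation}
where $v>0$ when $\zeta>0$. An estimating equation built from a residual $\phi(T,\tilde Y)$ has expectation $\E[\X\,\E(\phi|Y)]$. For Gaussian covariates this vector lies on a fixed line, and one tuning parameter can cancel it. For general covariates one needs $\E(\phi|Y=y)=0$ for all $y$, that is,
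\begin{equation}\label{balance}
 F(y)\,\E\phi(1,y+vQ)+(1-F(y))\,\E\phi(0,y+vQ)=0 .
\end{equation}
The two Gaussian averages are entire functions of $y$ of controlled growth. This heuristic suggests the following definition.

\begin{defn}
The link $F$ is \emph{$B$-tame} if there are entire functions $N$ and $D\not\equiv0$, and a constant $C$, such that
\begin{equation}\label{tame}
 D(y)F(y)=N(y)\quad(y\in\R),\qquad |N(y)|+|D(y)|\le Ce^{B|y|^2}\quad(y\in\C).
\end{equation}
It is \emph{tame} if it is $B$-tame for some $B>0$.
\end{defn}

We prove that tameness is the exact condition, with no restriction on the form of the estimator.

\subsection{Previous work}

In fixed dimension, Li and Duan \cite{LD} showed that a linearity condition on the covariates makes convex M-estimators consistent up to scale. In the proportional regime, bias corrections for Gaussian covariates are given in \cite{SC,Coolen,MJC,ZSC,Bellec}. Chen, Liu and Mukherjee \cite{CLM} obtain root-$n$ estimators by a method of moments. They treat Gaussian covariates, and also linear images of independent variables under conditions on $\bbeta_0$. Universality theorems such as \cite{MS} assume that linear predictors are asymptotically Gaussian. The recent papers \cite{Yaakoubi,Zhang} describe convex estimators when universality fails. The survey \cite{Maleki} discusses open problems on estimating functionals in this regime, and \cite{Lu} studies linear models with unknown covariance and $p>n$.

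For general covariates the available theory needs much smaller $p$. The classical normal approximation for the ML estimator requires $p\ll n^{1/2}$ \cite{Portnoy,HS}, and the jackknife extends this to $p\ll n^{2/3}$ \cite{Lin}, both up to logarithms. Higher order corrections, which estimate the terms of a Taylor series without bias, were developed in \cite{Robins,KL}. For linear regression with unknown covariance, Kong and Valiant \cite{KV} combine polynomial approximation with U-statistics. Our estimator belongs to this family. The additional ingredient is a variance bound that stays useful when both $p$ and the order of the correction are proportional to $n$. It combines Hoeffding's variance formula \cite{Hoeffding} with Bargmann's norm for holomorphic polynomials \cite{Bargmann}.

Equation (\ref{balance}) is familiar from regression with measurement error. Entire functions enter there through the corrected scores of Stefanski \cite{Stefanski} and Nakamura \cite{Nakamura}. Solutions for the Logit model are given in \cite{StC,HW}, and we take from this literature the idea of clearing the poles of the score with a weight. That completeness of a latent variable model can destroy all information is known from panel data \cite{Chamberlain,Bonhomme}. Our covariates are observed exactly, and a central step is to show that high dimension by itself produces the experiment (\ref{pair}).

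\subsection{Aim and structure of the paper}

Our aim is to classify the links for which the effects of overfitting can be removed without knowing the covariate distribution. Section \ref{sec:results} states an existence theorem on the large class, an impossibility theorem on the small class, and the resulting classification. Section \ref{sec:models} decides the criterion for the common models, and section \ref{sec:discussion} discusses what remains open. The two theorems are proved in appendices \ref{app:upper} and \ref{app:lower}.

\section{Estimators without rotation}\label{sec:results}

\subsection{Removal of the bias for tame links}

The Fisher information matrix and the efficient influence function are
\[
 \FI=\E[I(\X\cdot\bbeta_0)\X\X^\top],\qquad \bl_i=\FI^{-1}\X_i\,s(T_i,\X_i\cdot\bbeta_0).
\]

\begin{thm}[Tame links]\label{thm:upper}
Let $F$ be tame and let $\kappa,S,\varepsilon>0$. There are $\zeta_0,c>0$ and $n_0$, depending only on $(F,\kappa,S,\varepsilon)$, with the following property. For all $n\ge n_0$ and $p\le\zeta_0n$ there is an estimator $\hat\bbeta_n$ such that, for every distribution in $\mathcal P_p(\kappa,S)$ and every unit vector $\ba$,
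\begin{align}
 \big\|\E[\hat\bbeta_n]-\bbeta_0\big\|&\le e^{-cn},\label{bias}\\
 \E\Big[\Big(\ba\cdot\Big(\hat\bbeta_n-\bbeta_0-\frac1n\sum_{i=1}^n\bl_i\Big)\Big)^2\Big]&\le\frac{\varepsilon}{n}.\label{linear}
\end{align}
\end{thm}

By (\ref{bias}), the estimator $K\hat\bbeta_n$ shrinks by any prescribed factor $K$, with exponentially small rotation. By (\ref{linear}), $\sqrt n\,\ba\cdot(\hat\bbeta_n-\bbeta_0)$ is within $\sqrt\varepsilon$ in $L^2$ of a normalized sum of independent variables with variance $\ba\cdot\FI^{-1}\ba$. No sparsity or delocalization of $\bbeta_0$ is assumed.

The estimator is built in three steps. We replace the score by a nearby entire estimating function. We expand the root of the population estimating equation, around a pilot estimate, in a series whose terms are polynomials in population moments. We then estimate a number of terms proportional to $n$ by U-statistics. The variance is controlled by the behaviour of the root under a \emph{complex} Gaussian perturbation of the data distribution. Such a perturbation gives the linear predictors an imaginary part with Gaussian tails, and the growth allowed in (\ref{tame}) remains integrable against these tails.

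The construction can be made covariant in the sense of \cite{MJC}. Suppose that (\ref{class}) holds only after whitening by the unknown matrix $\mathbf A_0=\E[\X\X^\top]$. Averaging the estimator over orthogonal changes of coordinates preserves (\ref{bias}) and (\ref{linear}). Apply this averaged estimator after whitening by the sample matrix $\hat{\mathbf A}$ of a separate fixed fraction of the data. For small $\zeta_0$ we have $\mathbf A_0/2\preceq\hat{\mathbf A}\preceq2\mathbf A_0$ except with exponentially small probability \cite[Theorem 4.6.1]{Vershynin}. Given such an $\hat{\mathbf A}$, the remaining whitened data belong to $\mathcal P_p(2\kappa,2S)$, and Theorem \ref{thm:upper} applies to them.

\subsection{Unavoidable rotation for the other links}

For standard Gaussian covariates and any link, $n^{-1}\sum_iT_i\X_i$ has mean $\E[F'(\X\cdot\bbeta_0)]\bbeta_0$. Its second moment is bounded at every $\zeta$. If the link is not tame, no estimator keeps these properties in a neighbourhood of the Gaussian distribution.

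\begin{thm}[Links that are not tame]\label{thm:lower}
Let $p/n\to\zeta\in(0,\infty)$, $S>0$ and $\omega\in(0,1/2]$. Suppose that $F$ is not $B$-tame for
\begin{equation}\label{Bvalue}
 B=2\zeta^{-1}\,\E[I(Y)],\qquad Y\sim\mathcal N(0,S^2/16).
\end{equation}
This is the case for all $\zeta$ and $S$ if $F$ is not tame. All suprema below are over $\mathcal G_p(\omega,S)$.
\begin{enumerate}
\item[(i)] For all $k,M>0$ there is $r_\star>0$ such that every sequence of estimators with $\sup\E\|\hat\bbeta_n\|^2\le M$ satisfies
\[
 \liminf_{n\to\infty}\ \sup\ \rot_k(\hat\bbeta_n)\ge r_\star .
\]
\item[(ii)] For every $M>0$ and every sequence of tests $\phi_n\in[0,1]$,
\[
 \liminf_{n\to\infty}\Big\{\sup_{\beta_{0,p}=0}\E[\phi_n]+\sup_{\beta_{0,p}=2M/\sqrt n}\E[1-\phi_n]\Big\}\ge1 .
\]
Consequently, with the infimum taken over all estimators of the coefficient $\beta_{0,p}$,
\begin{equation}\label{norootn}
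 \liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup\ P\big(\sqrt n\,|\hat\theta-\beta_{0,p}|\ge M\big)\ge\tfrac12 .
\end{equation}
\end{enumerate}
\end{thm}

Part (i) does not contradict the universality theorems, since its deformations are small but do not vanish. The proof of part (ii) uses only deformations of size $O(n^{-1/2})$.

The mechanism is nonlinear confounding. A covariate with a small coefficient contributes to the likelihood through $s(T,Y)$. A weak dependence of that covariate on the others contributes through a function $h(Y)$. If $Y$ were known, the two effects would be orthogonal. When (\ref{balance}) has no nonzero solution, $h$ can be chosen so that they nearly cancel as seen through $(T,\tilde Y)$.

\subsection{The classification}

\begin{cor}\label{cor}
Under the standing assumptions on $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is tame.
\item[(b)] For some $\zeta,\omega,S,k>0$ and some sequence $p/n\to\zeta$, there are estimators with bounded second moment and with $\rot_k(\hat\bbeta_n)\to0$, uniformly over $\mathcal G_p(\omega,S)$.
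\item[(c)] For some $\zeta,\omega,S>0$ and some sequence $p/n\to\zeta$, the coefficient $\beta_{0,p}$ can be estimated with error $O_P(n^{-1/2})$, uniformly over $\mathcal G_p(\omega,S)$.
\item[(d)] For all $\kappa,S$ and every sequence $p=o(n)$, there are estimators that are efficient, in the sense that the left side of (\ref{linear}) is $o(1/n)$ uniformly over $\mathcal P_p(\kappa,S)$ and $\ba$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:upper} shows that (a) implies (b) and (c). It also gives (d), on letting $\varepsilon\to0$ slowly. Now suppose that (a) fails. Theorem \ref{thm:lower} excludes (b) and (c). Moreover, there are integers $n_1<n_2<\dots$ such that the minimax probability in (\ref{norootn}) is at least $1/3$ for $M=j$, $p=\lceil n/j\rceil$ and all $n\ge n_j$. Taking $p=\lceil n/j\rceil$ for $n_j\le n<n_{j+1}$ gives a sequence $p=o(n)$ along which (d) fails.
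\end{proof}

\section{Application to selected regression models}\label{sec:models}

A $B$-tame link continues to the meromorphic function $N/D$. We have $\log^+|F|=\log\max(|N|,|D|)-\log|D|$, and by Jensen's formula the average of $\log|D|$ over $|y|=r\ge1$ is bounded below. Hence
\begin{equation}\label{jensen}
 \frac1{2\pi}\int_0^{2\pi}\log^+|F(re^{i\vartheta})|\,d\vartheta\le Br^2+O(1).
\end{equation}
These two necessary conditions settle all the negative cases below.

\subsection{Logit and Probit regression}

The Logit link $e^y/(1+e^y)$ is $B$-tame for every $B>0$. The Probit link $\frac12+(2\pi)^{-1/2}\int_0^ye^{-x^2/2}dx$ is entire and bounded by $Ce^{|y|^2}$. Theorem \ref{thm:upper} applies to both.

The Probit model also shows that $\zeta_0$ must in general depend on $S$. In the sectors where $\cos2\vartheta<0$ one has $\log|F(re^{i\vartheta})|\sim-\frac12r^2\cos2\vartheta$. By Fatou's lemma, (\ref{jensen}) then forces $B\ge1/(2\pi)$. The conclusions of Theorem \ref{thm:lower} therefore hold for this model whenever $\zeta>4\pi\E[I(Y)]$, and this threshold tends to zero as $S\to\infty$.

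\subsection{Proportional hazards with a binary endpoint}

In the Weibull proportional hazards model considered in \cite{MJC}, the logarithm of an uncensored event time obeys a linear model with slope $-\sigma_0\bbeta_0$, where $1/\sigma_0$ is the shape parameter. Least squares with an intercept then has conditional mean parallel to $\bbeta_0$ for every design of full rank.

Suppose that one records only whether the event occurred before a fixed time. If $H_0$ is the integrated base hazard at that time, the link is the complementary log-log function
\[
 F(y)=1-\exp(-H_0e^y).
\]
It is entire, so $\log^+|F|$ is subharmonic, and (\ref{jensen}) would give $\log^+|F(y)|=O(1+|y|^2)$. But $|F(x+i\pi)|=\exp(H_0e^x)-1$. The link is therefore not tame, and Theorem \ref{thm:lower} applies at every $\zeta>0$. This is so even though the base hazard is known and the log-likelihood is concave.

With a gamma frailty the link becomes $F(y)=1-(1+e^y)^{-a}$, $a>0$, up to a shift of $y$. It is tame when $a$ is an integer. Otherwise it is not meromorphic, because the logarithmic derivative of $1-F$ has the non-integer residue $-a$ at $i\pi$.

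\subsection{Student links}

Let $F'(y)\propto(\nu+y^2)^{-(\nu+1)/2}$ with $\nu>0$, which includes the Cauchy link. If $F$ were meromorphic, the residue $-(\nu+1)/2$ of $F''/F'$ at $i\sqrt\nu$ would be an integer. Then $F'$ would be rational, with one pole in the upper half plane. The residue at this pole is nonzero because $\int F'=1$, whereas the derivative of a meromorphic function has zero residues. No Student link is tame, although their limit as $\nu\to\infty$ is.

\section{Discussion and conclusion}\label{sec:discussion}

Under the Gaussian assumption, all links behave alike with respect to rotation. Without it they fall into two classes. For tame links, and $p/n$ below a constant, the overfitting bias can be made exponentially small at little cost in variance, for all sub-Gaussian covariates in (\ref{class}). For the other links, neither freedom from rotation nor the rate $n^{-1/2}$ can hold uniformly near the Gaussian distribution at any positive ratio $p/n$. The negative statement covers all estimators, so no better penalty or additional computation can overcome it.

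Several questions remain. We have not found the largest possible $\zeta_0$ for a tame link. The floor $r_\star$ comes from a density argument and is not quantified; for a smooth link and small $\zeta$ it may be very small. The estimator of Theorem \ref{thm:upper} is explicit, but it is not a penalized likelihood estimator, and we make no claim about its computational cost. Finally, the classification is for binary responses. Equation (\ref{balance}) has an obvious analogue for any response distribution, and it would be interesting to know whether that analogue governs general models with nuisance parameters.

\appendix

\section{Construction of the estimator}\label{app:upper}

We prove Theorem \ref{thm:upper}. Constants never depend on $n$, $p$ or the distribution $P\in\mathcal P_p(\kappa,S)$, and $n$ is taken large. On $\C^p$ the product $\ba\cdot\bth$ is bilinear and $\|\cdot\|$ is the Hermitian norm. We take $\zeta_0\le1$ and fix a tolerance $\delta\in(0,1/4)$, to be chosen at the end.

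By (\ref{class}) and the Cauchy--Schwarz inequality, uniformly over real $\|\ba\|=1$ and $\|\bth\|\le S$,
\begin{equation}\label{tails}
 \E\big[(\ba\cdot\X)^2\,1\{|\X\cdot\bth|>L\}\big]\to0\qquad(L\to\infty).
\end{equation}
As $I$ is continuous, positive and bounded, the spectrum of $\FI$ lies in an interval $[i_-,i_+]\subset(0,\infty)$ that depends only on $(F,\kappa,S)$. Also $F'\le\sqrt I/2$ is bounded.

\subsection{An entire estimating function}

\begin{lem}\label{lem:psi}
There is a function $\psi(t,y)$, entire in $y$, which equals $w(y)(t-F(y))$ on the real line for a real function $w$, and has the following properties.
\begin{enumerate}
\item[(i)] $|\partial_y^l\psi(t,y)|\le C_le^{B'(\im y)^2}$ for $t\in\{0,1\}$ and all $l\ge0$.
\item[(ii)] The matrix $\J=\E[(wF')(\X\cdot\bbeta_0)\X\X^\top]$ has its spectrum in $[i_-/2,2i_+]$.
\item[(iii)] The vectors $\tilde\bl_i=\J^{-1}\X_i\psi(T_i,\X_i\cdot\bbeta_0)$ satisfy $\E(\ba\cdot(\tilde\bl_i-\bl_i))^2\le\delta$ for all unit $\ba\in\R^p$.
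\end{enumerate}
\end{lem}

\begin{proof}
We may take $N$ and $D$ real on $\R$. Indeed, with $D^*(y)=\overline{D(\bar y)}$, both $(N+N^*,D+D^*)$ and $i(N-N^*,D-D^*)$ satisfy (\ref{tame}), and one of them has a nonzero second entry. Since $F$ is bounded, every real zero of $D$ is a zero of $N$ of at least the same order. Given $L$, we divide out the finitely many zeros of $D$ in $[-L-1,L+1]$. This preserves (\ref{tame}).

Let $w_*=F'/(F(1-F))$. Let $\chi_L$ be a continuous cutoff with values in $[0,1]$, equal to one on $[-L,L]$ and to zero outside $[-L-1,L+1]$. Then $w_*\chi_L=De^{-By^2}g$ for a continuous, compactly supported $g$. Let $g_u$ be the convolution of $g$ with the $\mathcal N(0,u^2)$ density, and set
\[
 \psi(t,y)=\big(tD(y)-N(y)\big)e^{-By^2}g_u(y),\qquad w=De^{-By^2}g_u .
\]
The function $g_u$ is entire, with $|g_u(y)|\le\|g\|_\infty e^{(\im y)^2/2u^2}$. Moreover $(|N|+|D|)|e^{-By^2}|\le Ce^{2B(\im y)^2}$. This gives (i) for $l=0$, and Cauchy's estimates give it for all $l$.

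As $u\to0$, $w\to w_*\chi_L$ uniformly on $\R$. Evaluating all functions at $\X\cdot\bbeta_0$,
\[
 \E[(\ba\cdot\X)^2(\psi-s)^2]\le C\|w-w_*\chi_L\|_\infty^2+2\|I\|_\infty\E\big[(\ba\cdot\X)^21\{|\X\cdot\bbeta_0|>L\}\big].
\]
By (\ref{tails}) this is as small as we wish if we choose first $L$ and then $u$. Since $\J-\FI=\E[(\psi-s)s\,\X\X^\top]$, the operator norm of $\J-\FI$ is then small too. Properties (ii) and (iii) follow.
\end{proof}

Put $\xi_{\ba,\bth}=(\ba\cdot\X)\psi(T,\X\cdot\bth)$, and let $\mathcal B$ be the open ball in $\C^p$ with centre $\bbeta_0$ and radius $r\le1$. For $\bth\in\mathcal B$ we have $\im(\X\cdot\bth)=\X\cdot\im\bth$ and $\|\im\bth\|\le r$. If $4B'r^2\le\kappa^{-2}$, then (\ref{class}) shows that $e^{B'(\X\cdot\im\bth)^2}$ is bounded in $L^4$. Lemma \ref{lem:psi}(i) and H\"older's inequality give
\begin{equation}\label{lip}
 \|\xi_{\ba,\bth}\|_{L^2}\le C_0\|\ba\|,\qquad \|\xi_{\ba,\bth}-\xi_{\ba,\bth'}\|_{L^2}\le C_0\|\ba\|\,\|\bth-\bth'\|
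\end{equation}
for $\ba\in\C^p$ and $\bth,\bth'\in\mathcal B$. For complex $f\in L^2(P)$ define the holomorphic map
\[
 \Psi_f(\bth)=\E[f(T,\X)\,\X\,\psi(T,\X\cdot\bth)],\qquad \bth\in\mathcal B .
\]
By Cauchy's formula and Fubini's theorem it may be differentiated under the expectation. Writing $|\Psi|=\sup_{\mathcal B}\|\Psi\|$, we have $|\Psi_f|\le C_0\|f\|_{L^2}$.

The population estimating function is $\Psi_1$. It vanishes at $\bbeta_0$, where its derivative is $-\J$. The bound on $\partial_y^2\psi$ gives
\begin{equation}\label{taylor}
 \|\Psi_1(\bth)+\J(\bth-\bbeta_0)\|\le C\|\bth-\bbeta_0\|^2 .
\end{equation}
Let $\eta=1/(2i_+)$. After decreasing $r$, there is a constant $\rho\in(0,1)$ such that
\begin{equation}\label{contract}
 \|\bth+\eta\Psi_1(\bth)-\bbeta_0\|\le\rho\|\bth-\bbeta_0\|,\qquad\bth\in\mathcal B .
\end{equation}

\subsection{A polynomial approximation of the root}

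Let $\bar\bth\in\R^p$, and let $\Psi$ be smooth near $\bar\bth$. The equation $\bth-\bar\bth=\lambda(\bth-\bar\bth+\eta\Psi(\bth))$ has a unique formal solution $\bth=\bar\bth+\sum_{j\ge1}\bc_j\lambda^j$, its Lagrange series. The coefficients obey
\begin{equation}\label{recursion}
 \bc_1=\eta\Psi(\bar\bth),\qquad
 \bc_{j+1}=\bc_j+\eta\sum_{l=1}^j\frac1{l!}\sum_{j_1+\dots+j_l=j}\nabla^l\Psi(\bar\bth)[\bc_{j_1},\dots,\bc_{j_l}],
\end{equation}
where $j_1,\dots,j_l\ge1$. By induction, $\Theta_d[\Psi]=\bar\bth+\sum_{j\le d}\bc_j$ is a polynomial of degree at most $d$ in the entries of $\nabla^l\Psi(\bar\bth)$, $0\le l<d$.

\begin{lem}\label{lem:series}
Let $R=\rho^{-1/2}$. There are $\varepsilon_0,C_1>0$ such that, if $\|\bar\bth-\bbeta_0\|\le\varepsilon_0$ and $\Xi$ is holomorphic on $\mathcal B$ with $|\Xi|\le\varepsilon_0$, then for every $d$
\[
 \big\|\Theta_d[\Psi_1+\Xi]-\bbeta_0-\J^{-1}\Xi(\bbeta_0)\big\|\le C_1\big(|\Xi|^2+R^{-d}\big).
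\]
\end{lem}

\begin{proof}
Let $\Psi=\Psi_1+\Xi$, and choose $\varepsilon_0$ so that $r':=(1+R+R\eta)\varepsilon_0+R\rho r<r$. For $|\lambda|\le R$ define
\[
 \bth_0(\lambda)=\bar\bth,\qquad \bth_{l+1}(\lambda)=(1-\lambda)\bar\bth+\lambda\big(\bth_l(\lambda)+\eta\Psi(\bth_l(\lambda))\big).
\]
By (\ref{contract}) all iterates stay within $r'$ of $\bbeta_0$. They are holomorphic in $\lambda$, so their Taylor coefficients of order $j\ge1$ have norm at most $rR^{-j}$. By induction, the coefficients of $\bth_l$ of order $1\le j\le l$ are the $\bc_j$. Thus $\bth_l(1)$ converges to $\bth_*=\bar\bth+\sum_j\bc_j$, we have $\Psi(\bth_*)=\bm0$, and $\|\Theta_d[\Psi]-\bth_*\|\le CR^{-d}$.

From (\ref{contract}) we get $\|\bth_*-\bbeta_0\|\le\eta|\Xi|/(1-\rho)$. The Schwarz lemma gives $\|\Xi(\bth_*)-\Xi(\bbeta_0)\|\le2|\Xi|\,\|\bth_*-\bbeta_0\|/r$. Inserting these bounds and (\ref{taylor}) in $\Psi(\bth_*)=\bm0$ yields $\|\J(\bth_*-\bbeta_0)-\Xi(\bbeta_0)\|\le C|\Xi|^2$.
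\end{proof}

\subsection{The variance of a U-statistic of high order}

Consider a polynomial of degree at most $d$ in the means of finitely many functions $f_l$, and $n'>d$ independent observations $O_i$. The \emph{U-statistic} of the polynomial is obtained by replacing each monomial $\E f_{l_1}\cdots\E f_{l_j}$ by the average of $f_{l_1}(O_{i_1})\cdots f_{l_j}(O_{i_j})$ over distinct indices. It is unbiased. The operation is linear and commutes with affine substitutions of the $f_l$.

\begin{lem}\label{lem:variance}
Let $\be=(e_1,\dots,e_M)$ be real and orthonormal in $L^2(P)$. Let $\Pi$ be a real polynomial of degree at most $d$, and let $\hat\Pi$ be the U-statistic of $\Pi(\E\be)$. Put $\tau^2=1/(n'-d)$, and let $\G\in\C^M$ have independent circular Gaussian entries with $\E|G_j|^2=1$. If
\[
 P\big(\|\nabla\Pi(\E\be+\tau\G)\|>\gamma\big)\le\tfrac14\,9^{-d},
\]
then $\Var\hat\Pi\le2\tau^2\gamma^2$.
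\end{lem}

\begin{proof}
Write $\Pi(\E\be+\mathbf x)=\sum_j\langle A_j,\mathbf x^{\otimes j}\rangle$ with symmetric tensors $A_j$. Then $\hat\Pi$ is the sum of the mutually orthogonal U-statistics with kernels $\langle A_j,\bigotimes_{i\le j}(\be(O_i)-\E\be)\rangle$. The covariance matrix of $\be$ is at most the identity. With Hilbert--Schmidt norms we therefore have
\[
 \Var\hat\Pi\le\sum_{j=1}^d\binom{n'}{j}^{-1}\|A_j\|^2\le\sum_{j=1}^dj!\,\tau^{2j}\|A_j\|^2 .
\]
Homogeneous holomorphic polynomials in $\G$ of different degrees are orthogonal, and $\E|\langle A,\G^{\otimes j}\rangle|^2=j!\|A\|^2$ for symmetric $A$. Hence $Z=\|\nabla\Pi(\E\be+\tau\G)\|^2$ satisfies
\[
 \tau^2\E Z=\sum_{j=1}^dj\,j!\,\tau^{2j}\|A_j\|^2\ge\Var\hat\Pi .
\]
A real polynomial $f$ of degree at most $d$ in Gaussian variables obeys $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$ \cite[Theorem 5.10]{Janson}. As $Z$ is a sum of squares of such polynomials, Minkowski's inequality gives $\|Z\|_{L^2}\le3^d\E Z$. Therefore $\E Z\le\gamma^2+\|Z\|_{L^2}P(Z>\gamma^2)^{1/2}\le\gamma^2+\frac12\E Z$.
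\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{The pilot estimate.} Let $\bar\bth$ minimize the average of $(T_i-F(\X_i\cdot\bth))^2$ over the first $\lfloor\delta n\rfloor$ observations. The minimum is taken over a net of the real ball $\|\bth\|\le S$, with mesh $\mu$ and at most $(1+2S/\mu)^p$ points. The expected loss exceeds its value at $\bbeta_0$ by $\E(F(\X\cdot\bth)-F(\X\cdot\bbeta_0))^2$. By (\ref{class}) and (\ref{tails}), this excess lies between $c'\|\bth-\bbeta_0\|^2$ and $C'\|\bth-\bbeta_0\|^2$.

Choose $\mu$ with $C'\mu^2\le c'\varepsilon_0^2/3$. The losses lie in $[0,1]$. For small $\zeta_0$, Hoeffding's inequality and a union bound show that all averages on the net are within $c'\varepsilon_0^2/3$ of their means, except with probability $e^{-c_1n}$. Thus
\begin{equation}\label{pilot}
 P(\|\bar\bth-\bbeta_0\|>\varepsilon_0)\le e^{-c_1n}.
\end{equation}

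\emph{The estimator.} The entries of $\nabla^l\Psi_1(\bar\bth)$ are the means of the entries of the known functions
\begin{equation}\label{features}
 \X^{\otimes(l+1)}\,\partial_y^l\psi(T,\X\cdot\bar\bth),\qquad0\le l<d .
\end{equation}
Let $\tilde\bbeta$ be the U-statistic of $\Theta_d[\Psi_1]$, computed from the remaining $n'\ge3n/4$ observations. Here $d=\lfloor c_3n\rfloor$, with $c_3\le1/4$ fixed below, so that $\tau^2\le2/n$. We define
\[
 \hat\bbeta_n=\tilde\bbeta\;1\{\|\tilde\bbeta\|\le e^{c_1n/4}\}.
\]

\emph{Bias and variance given the pilot.} Condition on a pilot with $\|\bar\bth-\bbeta_0\|\le\varepsilon_0$, and fix a real unit vector $\ba$. Let $\be$ be a real orthonormal basis of the span in $L^2(P)$ of the entries of (\ref{features}) and of $\X\psi(T,\X\cdot\bbeta_0)$. There is a real polynomial $\Pi$ of degree at most $d$ such that, for all complex $f\in L^2(P)$,
\[
 \Pi(\E[f\be])=\ba\cdot\big(\Theta_d[\Psi_f]-\bbeta_0-\J^{-1}\Psi_f(\bbeta_0)\big).
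\]
Its U-statistic is $\hat\Pi=\ba\cdot(\tilde\bbeta-\bbeta_0-\frac1{n'}\sum'_i\tilde\bl_i)$, where the sum runs over the remaining observations. Take $f=1+\mathbf x\cdot\be$ with $\mathbf x\in\C^M$, so that $\E[f\be]=\E\be+\mathbf x$. Lemma \ref{lem:series} gives
\begin{equation}\label{Pibound}
 |\Pi(\E\be+\mathbf x)|\le C_1\big(|\Psi_{\mathbf x\cdot\be}|^2+R^{-d}\big)\qquad\text{whenever }|\Psi_{\mathbf x\cdot\be}|\le\varepsilon_0 .
\end{equation}
In particular $|\E\hat\Pi|\le C_1R^{-d}$.

Let $\varepsilon_1\le\varepsilon_0/2$ be a constant, and suppose that $\tau|\Psi_{\G\cdot\be}|\le\varepsilon_1$. For a unit vector $\mathbf u\in\C^M$ and $|t|\le\varepsilon_1/C_0$, the point $\mathbf x=\tau\G+t\mathbf u$ has $|\Psi_{\mathbf x\cdot\be}|\le2\varepsilon_1$. Apply (\ref{Pibound}) and Cauchy's estimate in $t$. Once $R^{-d}\le\varepsilon_1^2$, this gives
\begin{equation}\label{gradient}
 \|\nabla\Pi(\E\be+\tau\G)\|\le\gamma:=5C_0C_1\varepsilon_1 .
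\end{equation}
We fix $\varepsilon_1$ so small that $4\gamma^2\le\delta$.

It remains to show that this event is very likely. We have
\[
 |\Psi_{\G\cdot\be}|=\sup_{\ba'\in\C^p,\ \|\ba'\|\le1,\ \bth\in\mathcal B}\ \mathrm{Re}\sum_jG_j\,\E[e_j\,\xi_{\ba',\bth}] .
\]
This is the supremum of a centred real Gaussian process, indexed by a set of bounded diameter in $\R^{4p}$. By (\ref{lip}) and Bessel's inequality, its variance is at most $C_0^2/2$. For the same reason, its increments are bounded in $L^2$ by a constant times the Euclidean distance. The Sudakov--Fernique comparison with a linear process gives $\E|\Psi_{\G\cdot\be}|\le C\sqrt p$. The Borell--TIS inequality gives
\[
 P\big(|\Psi_{\G\cdot\be}|>C\sqrt p+t\big)\le e^{-t^2/C_0^2};
\]
see \cite[Chapter 2]{AT} for both. The dimension $M$ does not enter. For small $\zeta_0$, (\ref{gradient}) therefore fails with probability at most $e^{-c_2n}$, where $c_2=\varepsilon_1^2/(8C_0^2)$. With $c_3=\min(1/4,c_2/3)$ this is below $9^{-d}/4$. Lemma \ref{lem:variance} now gives $\Var\hat\Pi\le\delta/n$.

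\emph{Conclusion.} Given a good pilot, $\tilde\bbeta$ has bias at most $C_1R^{-d}$. Summing over coordinates shows that $\E\|\tilde\bbeta\|^2\le C$. The truncation thus occurs with probability at most $Ce^{-c_1n/2}$ and changes the mean by at most $Ce^{-c_1n/4}$. A bad pilot has probability at most $e^{-c_1n}$ by (\ref{pilot}), and $\|\hat\bbeta_n\|^2\le e^{c_1n/2}$ always. This proves (\ref{bias}). Since $\ba\cdot\tilde\bl_i$ is bounded in $L^4$, it also gives
\[
 \E\Big[\Big(\ba\cdot\Big(\hat\bbeta_n-\bbeta_0-\frac1{n'}\sideset{}{'}\sum_i\tilde\bl_i\Big)\Big)^2\Big]\le\frac{2\delta}n .
\]
Replacing $\tilde\bl_i$ by $\bl_i$ causes a mean squared difference of at most $\delta/n'\le2\delta/n$. Replacing the average of $n'$ terms by that of all $n$ causes one of at most $(1/n'-1/n)/i_-\le2\delta/(i_-n)$. The left side of (\ref{linear}) is therefore at most $3(4+2/i_-)\delta/n$. As $i_-$ does not depend on $\delta$, a small $\delta$ completes the proof. \qed

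\section{Derivation of the lower bound with the cavity method}\label{app:lower}

We prove Theorem \ref{thm:lower}. Split the covariates as $\X=(\U,\V)\in\R^q\times\R^m$, with $m\ge1$ and $q/n\to\zeta'\in(0,\infty)$. Write $\bbeta_0=(\bal,\bb)$ accordingly. For $h\in C_c^\infty(\R)$ let $P_{\bal,\bb}$ be the distribution
\begin{equation}\label{family}
 \U\sim\mathcal N(\bm0,\bm I),\qquad \V|\U\sim\mathcal N\big(-\bb\,h(\bal\cdot\U),\bm I\big),\qquad P(T=1|\X)=F(\bal\cdot\U+\bb\cdot\V).
\end{equation}
Put $\sigma=S/4$. We draw $\bal$ once from $\mathcal N(\bm0,\sigma^2\bm I/q)$ conditioned on $\|\bal\|\le2\sigma$, and then draw independent observations from $P_{\bal,\bb}$. We write $P_\bb$ and $\E_\bb$ for this joint law. For fixed $h$ and small $\|\bb\|$, all the $P_{\bal,\bb}$ that occur belong to $\mathcal G_p(\omega,S)$.

The corresponding scalar experiment is (\ref{pair}), with $Q$ independent of $(T,Y)$ and
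\[
 Y\sim\mathcal N(0,\sigma^2),\qquad P(T=1|Y)=F(Y),\qquad v^{-2}=2\E[I(Y)]/\zeta' .
\]
Throughout this appendix we assume that $F$ is not $(2v^2)^{-1}$-tame. Under the hypothesis of Theorem \ref{thm:lower}, this holds for $\zeta'=\zeta/2$ and for $\zeta'=\zeta$. We write $F_1=F$ and $F_0=1-F$.

\subsection{Completeness of the scalar experiment}

\begin{lem}\label{lem:complete}
The functions $\E[h(Y)|T,\tilde Y]$, $h\in C_c^\infty(\R)$, are dense in $L^2(T,\tilde Y)$.
\end{lem}

\begin{proof}
Let $\phi(T,\tilde Y)$ be orthogonal to all of them, and let $\varphi_v$ be the $\mathcal N(0,v^2)$ density. The density of $(T,\tilde Y)$ at $(t,x)$ is at least $c\int_{-1}^1\varphi_v(x-y)dy\ge c'\varphi_v(x)$. Hence $\phi(t,\cdot)\in L^2(\varphi_v)$, and
\[
 E_t(y)=\int\phi(t,x)\,e^{xy/v^2-y^2/2v^2}\varphi_v(x)\,dx
\]
is entire. The Cauchy--Schwarz inequality gives $|E_t(y)|\le Ce^{|y|^2/2v^2}$. Orthogonality means that $FE_1+(1-F)E_0=0$ on $\R$, that is, $(E_0-E_1)F=E_0$. Since $F$ is not $(2v^2)^{-1}$-tame, $E_0-E_1\equiv0$. Hence $E_0\equiv E_1\equiv0$, and $\phi=0$ by uniqueness of the Laplace transform.
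\end{proof}

\subsection{The cavity field}

Take $2n+1$ observations $O_j=(T_j,\U_j,\V_j)$, $0\le j\le2n$. Single out $O_0$, put $Y_0=\bal\cdot\U_0$, and decompose
\[
 \bal=\bal_\perp+Y_0\,\U_0/\|\U_0\|^2 .
\]
Let $\mathcal F$ be generated by all the observations and by $\bal_\perp$. Given $\mathcal F$, only $Y_0$ is unknown.

\begin{lem}\label{lem:cavity}
Fix $h$ and a bounded measurable function $g$. If $n\to\infty$ and $\|\bb\|\to0$, then
\[
 \frac1m\E_\bb\Big[\|\V_0\|^2\,\E_\bb[g(T_0,Y_0)|\mathcal F]^2\Big]\to\E\Big[\E[g(T,Y)|T,\tilde Y]^2\Big].
\]
\end{lem}

\begin{proof}
We show that $P_\bb$ is close in total variation to a law under which the scalar experiment is exact. Removing the restriction $\|\bal\|\le2\sigma$ changes $P_\bb$ by $o(1)$ in total variation. After that, $Y_0|\U_0,\bal_\perp\sim\mathcal N(0,\sigma^2\|\U_0\|^2/q)$. Moreover $\|\U_0\|^2/q\to1$ and $\|\bal_\perp\|\to\sigma$ in probability.

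\emph{The likelihood of the other observations.} Fix sequences $(\U_0,\bal_\perp)$ with these two limits, and fix $y\ne0$. Let $\Lambda(y)$ be the likelihood ratio of $O_1,\dots,O_{2n}$ for $Y_0=y$ against $Y_0=0$. In this step we work under $Y_0=0$. Put
\[
 A_j=\bal_\perp\cdot\U_j,\qquad G_j=\U_0\cdot\U_j/\|\U_0\|,\qquad\eta=y/\|\U_0\| .
\]
The $G_j$ are standard normal and independent of all $(A_j,\V_j,T_j)$.

The components of $\V$ orthogonal to $\bb$ cancel from the likelihood ratio. Let $V$ be its component along $\bb$, and let $b=\|\bb\|$. The density of $(V,T)$ given $\bal\cdot\U=x$, and its score, are
\[
 k_x=\varphi_1(V+bh(x))\,F_T(x+bV),\qquad \partial_x\log k_x=s(T,x+bV)-b\,h'(x)(V+bh(x)).
\]
Let $\dot k_j$ be this score at $(A_j,V_j,T_j)$. The function $s(t,\cdot)\sqrt{F_t}$ is continuous and bounded by $\sqrt I$. Hence $(x,b)\mapsto\partial_x\sqrt{k_x}$ is a bounded continuous map from $\R\times[0,1]$ to $L^2$. Also the $\dot k_j^2$ are uniformly integrable, and $\E\dot k_j^2\to\E I(Y)$.

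Put $\rho_j=(k_{A_j+\eta G_j}/k_{A_j})^{1/2}-1$, evaluated at $(V_j,T_j)$. Then
\[
 \E\Big(\frac{\rho_j}\eta-\frac12G_j\dot k_j\Big)^2
 =\E\Big[G_j^2\,\Big\|\int_0^1\big(\partial_x\sqrt{k_x}\big|_{A_j+u\eta G_j}-\partial_x\sqrt{k_x}\big|_{A_j}\big)du\Big\|_{L^2}^2\Big]\to0 .
\]
We also have $2\E\rho_j=-\E\rho_j^2$ and $n\eta^2\to y^2/\zeta'$. Uniform integrability gives $\max_j|\rho_j|\to0$ in probability, and the law of large numbers for $\rho_j^2$ and $\dot k_j^2$. Expanding the logarithm, as in \cite[Theorem 7.2]{vdV}, we find
\[
 \log\Lambda(y)=2\sum_j\rho_j-\sum_j\rho_j^2+o_P(1)=\eta\sum_jG_j\dot k_j-\frac{y^2}{2v^2}+o_P(1).
\]

Define the cavity field $\tilde Y_0=v\sum_jG_j\dot k_j/(\sum_j\dot k_j^2)^{1/2}$, with $\tilde Y_0=vG_1$ if the denominator vanishes. It is $\mathcal F$-measurable, and under $Y_0=0$ it is exactly $\mathcal N(0,v^2)$. Put $\tilde\Lambda(y)=\exp(y\tilde Y_0/v^2-y^2/2v^2)$. We have shown that $\Lambda(y)-\tilde\Lambda(y)\to0$ in probability. Both have mean one, and the law of $\tilde\Lambda(y)$ is fixed. Therefore
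\begin{equation}\label{scheffe}
 \E|\Lambda(y)-\tilde\Lambda(y)|=2\E\big(\tilde\Lambda(y)-\Lambda(y)\big)^+\to0 .
\end{equation}

\emph{The comparison law.} Define $\tilde P$ as follows. The pair $(\U_0,\bal_\perp)$ has its law under the unrestricted prior. Independently, $Y_0\sim\mathcal N(0,\sigma^2)$ and $\V_0\sim\mathcal N(\bm0,\bm I)$. The response $T_0$ equals one with probability $F(Y_0)$. Given all these, $O_1,\dots,O_{2n}$ have density $\tilde\Lambda(Y_0)$ with respect to $P_{\bal_\perp,\bb}^{\otimes2n}$.

Each of these successive conditional laws is close to its counterpart under $P_\bb$ in expected total variation. For $(\V_0,T_0)$ this follows from $\|\bb\|\to0$, and for the other observations from (\ref{scheffe}) and bounded convergence. Hence $\mathrm{TV}(P_\bb,\tilde P)\to0$.

Under $\tilde P$, the triple $(Y_0,T_0,\tilde Y_0)$ has the law of $(Y,T,\tilde Y)$ and is independent of $\V_0$. The posterior density of $Y_0$ given $\mathcal F$ is proportional to $\varphi_\sigma(y)F_{T_0}(y)\tilde\Lambda(y)$. Thus $\tilde g=\tilde\E[g|\mathcal F]$ is the scalar conditional expectation evaluated at $(T_0,\tilde Y_0)$, and under $\tilde P$ the assertion holds with equality.

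Finally, put $\bar g=\E_\bb[g|\mathcal F]$. Since $\tilde\E[(\bar g-\tilde g)(g-\tilde g)]=0$,
\[
 \E_\bb(\bar g-\tilde g)^2=\E_\bb[(\bar g-\tilde g)(g-\tilde g)]\le8\|g\|_\infty^2\,\mathrm{TV}(P_\bb,\tilde P)\to0 .
\]
As $\|\V_0\|^2/m$ is bounded in $L^2$ under both laws, the lemma follows.
\end{proof}

\subsection{An information inequality}

\begin{lem}\label{lem:info}
For every $\gamma>0$ there are $h\in C_c^\infty(\R)$, $\delta>0$ and $n_0$ with the following property. For $n\ge n_0$, $\|\bb\|\le\delta$ and every bounded statistic $\bPhi\in\R^m$ of $n$ observations,
\begin{equation}\label{info}
 \big|\Div_\bb\E_\bb[\bPhi]\big|\le\gamma\sqrt{nm\,\E_\bb\|\bPhi\|^2}.
\end{equation}
\end{lem}

\begin{proof}
Symmetrizing $\bPhi$ preserves its mean and does not increase its second moment, so we take it symmetric. Let $\bar\bPhi$ be its average over all subsets of size $n$ of $O_0,\dots,O_{2n-1}$. Let $\bar\bPhi'$ be the same average for $O_1,\dots,O_{2n}$.

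Given $\bal$, let $\sigma_j^2$ be the total variance of the terms of order $j$ in the Hoeffding decomposition of $\bPhi$. For $\bar\bPhi$ this variance is multiplied by $\binom nj/\binom{2n}j\le2^{-j}$, and a fraction $j/(2n)$ of it involves $O_0$. Hence
\begin{equation}\label{efron}
 \E_\bb\|\bar\bPhi-\bar\bPhi'\|^2\le\frac1n\,\E_\bb\sum_{j\ge1}j2^{-j}\sigma_j^2\le\frac1{2n}\E_\bb\|\bPhi\|^2 .
\end{equation}

The score of $O_0$ with respect to $\bb$ in (\ref{family}) is
\[
 \mathbf s_0=\V_0\big[s(T_0,Y_0+\bb\cdot\V_0)-h(Y_0)\big]-\bb\,h(Y_0)^2 .
\]
Since $\bPhi$, $h$ and $F'$ are bounded, $\E_\bb[\bPhi]=\E_\bb[\bar\bPhi]$ is continuously differentiable in $\bb$, and we may differentiate under the integral. Given $\bal$, the score $\mathbf s_0$ has mean zero and is independent of $\bar\bPhi'$. By symmetry,
\[
 \Div_\bb\E_\bb[\bPhi]=2n\,\E_\bb\big[(\bar\bPhi-\bar\bPhi')\cdot\mathbf s_0\big]=2n\,\E_\bb\big[(\bar\bPhi-\bar\bPhi')\cdot\E_\bb[\mathbf s_0|\mathcal F]\big].
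\]
By (\ref{efron}), inequality (\ref{info}) holds with $\gamma$ replaced by $\sqrt2\,\Gamma_n(\bb)$, where
\[
 \Gamma_n(\bb)^2=m^{-1}\E_\bb\big\|\E_\bb[\mathbf s_0|\mathcal F]\big\|^2 .
\]
It therefore suffices to find $h$ such that $\limsup\Gamma_n(\bb)\le\gamma/2$ as $n\to\infty$ and $\|\bb\|\to0$ jointly.

Let $s_L(t,y)=s(t,y)\chi_L(y)$, with the cutoff of Lemma \ref{lem:psi}, and let $g=s_L-h$. The function $s_L$ is bounded and uniformly continuous. Furthermore $\bb\cdot\V_0\to0$ in probability, $Y_0$ converges in law to $Y$, and $\limsup\E_\bb\|\V_0\|^4/m^2\le3$. For any fixed $h$ this gives
\[
 \limsup\ m^{-1}\E_\bb\|\mathbf s_0-\V_0\,g(T_0,Y_0)\|^2\le\sqrt3\,\|I\|_\infty\,P(|Y|\ge L)^{1/2}.
\]
Choose $L$ so that the right side, which does not depend on $h$, is at most $(\gamma/4)^2$. By Lemma \ref{lem:complete}, choose $h$ so that $\E[s_L(T,Y)-h(Y)|T,\tilde Y]$ has $L^2$ norm at most $\gamma/4$. Lemma \ref{lem:cavity} and the triangle inequality give $\limsup\Gamma_n(\bb)\le\gamma/2$.
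\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In both parts we decrease the $\delta$ of Lemma \ref{lem:info} so that $P_{\bal,\bb}\in\mathcal G_p(\omega,S)$ for $\|\bal\|\le2\sigma$ and $\|\bb\|\le\delta$.

\emph{Part (i).} Take $m=\lfloor p/2\rfloor$, so that $\zeta'=\zeta/2$ and $n/m\to2/\zeta$. Choose $\gamma$ with $\gamma\sqrt{2M/\zeta}=k/2$. Let $\bPhi$ consist of the last $m$ coordinates of $\hat\bbeta_n1\{\|\hat\bbeta_n\|\le n\}$. The truncation changes the mean by at most $M/n$. With $r_n=\sup\rot_k(\hat\bbeta_n)$, we obtain
\[
 \bb\cdot\E_\bb[\bPhi]\ge k\delta^2-\delta(r_n+M/n)\qquad\text{for }\|\bb\|=\delta .
\]
By the divergence theorem, the average of the left side over this sphere equals $\delta^2/m$ times the average of $\Div_\bb\E_\bb[\bPhi]$ over the ball. Lemma \ref{lem:info} now gives
\[
 k-(r_n+M/n)/\delta\le\gamma\sqrt{Mn/m}\to k/2 .
\]
Thus $\liminf r_n\ge r_\star:=k\delta/2$, and this constant does not depend on the estimators.

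\emph{Part (ii).} Take $m=1$, so that $\zeta'=\zeta$ and $b=\beta_{0,p}$. For any $\gamma>0$, Lemma \ref{lem:info} gives $|\partial_b\E_b[\phi_n]|\le\gamma\sqrt n$ on $[0,2M/\sqrt n]$ for large $n$. Hence
\[
 \E_0[\phi_n]+\E_{2M/\sqrt n}[1-\phi_n]\ge1-2M\gamma .
\]
Each supremum in the statement is at least the corresponding average over $\bal$, and $\gamma$ is arbitrary. This proves the first claim. Applying it to the tests $1\{\hat\theta\ge M/\sqrt n\}$ proves (\ref{norootn}). \qed

\end{document}
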